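# CLOSED INTERFACES OF OPTIMAL TWO-PHASE CONDUCTORS UNDER ARBITRARY FAMILIES OF LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which shapes can be optimal when the amount of the better of two isotropic conductors is minimized under positive compliance bounds for a compact, otherwise arbitrary, family of Neumann loads. We consider local minimizers with a Lipschitz interface. In the plane, every interface that encloses a subdomain of the body is analytic and encloses only the poor conductor. If the body is simply connected and the poor conductor stays away from its boundary, the design solves an overdetermined problem of obstacle type which does not involve the loads. Conversely, finite energy solutions of this problem are global minimizers for two suitable loads. In dimension $d\ge3$, a single star-shaped hole forces the whole design to solve the same problem and to be a global minimizer. In every dimension $d\geq2$, an ellipsoidal hole must contain all of the poor conductor.

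**Key words.** topology optimization, multiple loads, optimality condition, E-inclusion, Schwarz function, rigidity

**AMS subject classifications.** 49Q10, 49K20, 35R35

## 1. Introduction.

Amstutz and Ciligot-Travain [3] obtained first order conditions for shape and topology optimization under a cone constraint. In their main example, the amount of a good conductor is minimized, in the presence of a poor one, under a compliance bound for each load of a compact family. The multiplier is a measure on the set of loads, and both holes and islands of material may be nucleated. With infinitely many constraints at one's disposal, one may expect almost any shape to be optimal for suitable data. This suggests reversing the problem: *which designs are optimal for at least one family of loads and bounds?* For instance, can an optimal design contain an island, or two round holes?

For given data, minimizers are in general composites [2, 20]. For energy maximization, classical solutions are known under spherical symmetry [11, 25], and for a single constant source they essentially force this symmetry [4, 20]. Closer to our subject are the equal strength holes of Cherepanov [5], the Vigdergauz structures [8], and the E-inclusions of Liu, James, and Leo [18]. The latter solve an obstacle problem, carry a uniform field, and attain the Hashin–Shtrikman bounds [13]. Kang, Kim, and Milton [14] showed that their counterparts in a bounded planar body attain the translation bounds for specially chosen boundary data. In the opposite direction, a single inclusion that attains the Hashin–Shtrikman bound for uniform fields in the whole space is an ellipsoid [15, 17]. These works rely on special loads, for which an explicit bound is attained. We know of no earlier result that determines the optimal holes without restricting the loads.

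We prove such results for local minimizers with a Lipschitz interface, under positive compliance bounds. We call an interface *closed* if it bounds a domain compactly contained in the body.

- In the plane, every closed interface is analytic and encloses only the poor conductor. Hence a simply connected body contains no island (Theorem 4.3).
- In a simply connected planar body, an optimal design whose poor conductor avoids the boundary is an *E-design*, the analogue of an E-inclusion in a bounded body. For smooth bodies and Hölder loads, this gives an exact characterization. Such a design is then globally optimal for two loads (Theorem 4.4).
- If $d\ge3$ and one closed interface is star-shaped, then the whole design is an E-design and a global minimizer. The loads charged by the multiplier span exactly $d$ dimensions (Theorem 5.3).
- An ellipsoidal hole excludes any other poor conductor (Corollary 6.1). In particular, two round holes are never optimal.

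We do not address the existence of Lipschitz minimizers for given data, and we leave open whether star-shapedness is needed when $d\ge3$.

Three ingredients are adapted from earlier work. The multiplier comes from the separation argument of [3], with thin plates in place of balls. Such perturbations go back to Lurie [19], and the resulting conditions at a smooth interface are instances of those of Grabovsky and Truskinovsky [9]. The optimality of E-designs follows from the translation method [23, 14]. Our contribution is the passage from the pointwise conditions to the global geometry. In the plane it rests on a Hopf differential. In higher dimensions it uses a dilation identity, in the spirit of [16, 10], followed by a continuation argument across the interfaces.

Section 2 contains the optimality conditions, and section 3 introduces E-designs. The main theorems are proved in sections 4 and 5. Three examples follow. Section 6 treats ellipsoids, section 7 shows that balls cannot replace plates, and section 8 shows that the rigidity disappears if a bound may vanish.

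## 2. Optimality conditions.

### 2.1. Problem statement.

Let $D$ be a bounded Lipschitz domain of $\mathbb R^d$, $d\ge2$. We normalize the conductivities to $1$ and $r\in(0,1)$, and we set
$$\kappa=1-r,\qquad s_0=\frac1{d-\kappa}.$$
For a measurable set $\Omega\subset D$, let $\alpha_\Omega=1$ in $\Omega$ and $\alpha_\Omega=r$ elsewhere. Let $\mathcal U$ be the space of loads $f\in H^{-1/2}(\partial D)$ with $\langle f,1\rangle=0$. The state $u\in H^1(D)$ associated with $f$ has zero mean and solves
$$\int_D\alpha_\Omega\nabla u\cdot\nabla\varphi=\langle f,\varphi\rangle\qquad\forall\varphi\in H^1(D).$$
The compliance $C(\Omega,f)=\langle f,u\rangle$ satisfies
$$C(\Omega,f)=\min\Big\{\int_D\frac{|\sigma|^2}{\alpha_\Omega}\ :\ \int_D\sigma\cdot\nabla\varphi=\langle f,\varphi\rangle\ \ \forall\varphi\in H^1(D)\Big\}.\tag{2.1}$$

The data are a compact metric space $I$, a continuous map $F:I\to\mathcal U$, and a function $M\in\mathcal C(I)$ with $M>0$. We set $G(\Omega)(\eta)=C(\Omega,F(\eta))-M(\eta)$ and consider
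$$(\mathscr P)\qquad\text{minimize }|\Omega|\quad\text{subject to }G(\Omega)\le0\text{ on }I.$$
A feasible $\Omega$ is *locally optimal* if, for some $\varepsilon>0$, no feasible $\Omega'$ with $|\Omega\triangle\Omega'|<\varepsilon$ has a smaller volume.

For an open set $\Omega\subset D$, we write $H=D\setminus\overline\Omega$ and $\Gamma=D\cap\partial\Omega$. We call $\Omega$ a *Lipschitz design* if $\Gamma\neq\emptyset$ and, near each of its points, $\Gamma$ is a Lipschitz graph with $\Omega$ on one side and $H$ on the other. The unit normal $n$ points into $\Omega$. A *closed interface* is a connected component of $\Gamma$ that is the boundary of a domain $\omega\subset\subset D$. By compactness, $\omega$ contains finitely many components of $\Gamma$. If $\omega\subset H$, we call $\omega$ a *hole*.

### 2.2. Perturbations.

Let $\Omega$ be a Lipschitz design, and let $u(\eta)$ be its state for the load $F(\eta)$. For $x\in D\setminus\Gamma$, let $a=\alpha_\Omega(x)$ and let $b$ be the other conductivity. For a unit vector $e$, we define $q(x,e)\in\mathcal C(I)$ by
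$$q(x,e)(\eta)=(a-b)\Big(|\nabla u(\eta)(x)|^2+\Big(\frac ab-1\Big)(\nabla u(\eta)(x)\cdot e)^2\Big).$$
We also set $j(x)=1$ in $H$ and $j(x)=-1$ in $\Omega$. The states are bounded in $H^1(D)$ and harmonic off $\Gamma$. Their gradients are therefore locally bounded and equicontinuous in $D\setminus\Gamma$, and $q$ is continuous in $x$.

LEMMA 2.1. *Let $x_1,\dots,x_m\in D\setminus\Gamma$ be distinct points, $e_i$ unit vectors, $\beta_i>0$, and $\varepsilon>0$. For all small $t>0$ there is a set $\Omega_t$ with $|\Omega_t\triangle\Omega|=t\sum\beta_i$ and*
$$|\Omega_t|=|\Omega|+t\sum_i\beta_ij(x_i),\qquad G(\Omega_t)\le G(\Omega)+t\Big(\sum_i\beta_iq(x_i,e_i)+\varepsilon\Big)\ \text{ on }I.$$

*Proof.* We modify the flux in disjoint balls, so it suffices to treat one point, say $x_1=0$. Fix a small $\varepsilon'>0$. Choose $\rho$ such that $\mathbb B(0,2\rho)\subset\subset D\setminus\Gamma$ and such that, in this ball, $\nabla u(\eta)$ differs from $\xi=\nabla u(\eta)(0)$ by at most $\varepsilon'$ for all $\eta$. Let $\Omega_t$ be obtained by exchanging the materials in the plate
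$$Z=\{|x|<\rho,\ |x\cdot e|<\delta\},$$
where $\delta$ is determined by $|Z|=t\beta_1$.

Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ in $\mathbb B(0,\rho)$ and supported in $\mathbb B(0,(1+\varepsilon')\rho)$. Set $\xi'=\xi-(\xi\cdot e)e$ and
$$\psi=\zeta\max(-\delta,\min(\delta,x\cdot e)),\qquad\vartheta=(b-a)\big((e\cdot\nabla\psi)\xi'-(\xi'\cdot\nabla\psi)e\big).$$
The field $\vartheta$ is compactly supported and divergence free, and it equals $(b-a)\xi'$ in $Z$. It differs from $(b-a)\zeta\chi_{\{|x\cdot e|<\delta\}}\xi'$ by $O(\delta)$ in $L^\infty$.

We use $\alpha_\Omega\nabla u(\eta)+\vartheta$ in (2.1). Since $\int\nabla u(\eta)\cdot\vartheta=0$, we get
$$\begin{aligned}G(\Omega_t)-G(\Omega)&\le\frac1a\int|\vartheta|^2+\Big(\frac1b-\frac1a\Big)\int_Z|a\nabla u(\eta)+\vartheta|^2\\&=|Z|\Big(\frac{(b-a)^2}a|\xi'|^2+\frac{a-b}{ab}\big(a^2(\xi\cdot e)^2+b^2|\xi'|^2\big)+O(\varepsilon')\Big)+O(\delta^2)\\&=|Z|\big(q(0,e)+O(\varepsilon')\big)+O(\delta^2).\end{aligned}$$
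The remainders are uniform in $\eta$, and the constant in $O(\varepsilon')$ does not depend on $\rho$. As $\delta=O(t)$, the result follows. ∎

### 2.3. Existence of a Lagrange multiplier.

PROPOSITION 2.2. *Let $\Omega$ be a locally optimal Lipschitz design. There is a positive Radon measure $\mu$ on $I$ with $\int_IG(\Omega)\,d\mu=0$ such that the matrix field*
$$S=\kappa\int_I\nabla u(\eta)\otimes\nabla u(\eta)\,d\mu(\eta)$$
*satisfies, for every unit vector $e$,*
$$\operatorname{tr}S-\kappa\,Se\cdot e\le1\quad\text{in }H,\tag{2.2}$$
$$\operatorname{tr}S+\frac\kappa r\,Se\cdot e\ge1\quad\text{in }\Omega.\tag{2.3}$$

*Proof.* Let $\mathscr T\subset\mathbb R\times\mathcal C(I)$ be the set of pairs
$$\Big(\sum_i\beta_ij(x_i)+c,\ \ G(\Omega)+\sum_i\beta_iq(x_i,e_i)+y\Big),$$
where the sums are finite, $\beta_i\ge0$, $c>0$, and $y>0$ on $I$. This set is open and convex.

Suppose that $0\in\mathscr T$. Then $\sum\beta_ij(x_i)<0$ and $G(\Omega)+\sum\beta_iq(x_i,e_i)+\varepsilon<0$ for some $\varepsilon>0$. By continuity we may take the points distinct. Lemma 2.1 then gives $|\Omega_t|<|\Omega|$ and $G(\Omega_t)\le(1-t)G(\Omega)\le0$, which contradicts local optimality.

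Thus some nonzero pair $(\gamma,\mu)\in\mathbb R\times\mathcal C(I)'$ is nonnegative on $\mathscr T$. Varying $c$ and $y$ shows that $\gamma\ge0$ and $\mu\ge0$. The empty sum gives $\int G(\Omega)\,d\mu\ge0$, so this integral vanishes. A sum with one term then gives
$$\gamma j(x)+\int_Iq(x,e)\,d\mu\ge0.\tag{2.4}$$

Assume that $\gamma=0$, so that $\mu\ne0$. In $H$ we have $q\le-\kappa r|\nabla u|^2$. Hence $\nabla u(\eta)=0$ in $H$ for all $\eta\in\operatorname{supp}\mu$. For such $\eta$ we have $\alpha_\Omega\nabla u(\eta)=\nabla u(\eta)$, so $u(\eta)$ is harmonic in $D$ and therefore constant. It follows that $\int G(\Omega)\,d\mu=-\int M\,d\mu<0$, a contradiction. We may thus take $\gamma=1$, and (2.4) becomes (2.2)–(2.3). ∎

### 2.4. Conditions at the interface.

We gather the states into one function $U\in H^1(D,L^2(\mu))$, defined by $U(x)(\eta)=\sqrt\kappa\,u(\eta)(x)$. It solves $\operatorname{div}(\alpha_\Omega\nabla U)=0$, and $S_{ik}=\langle\partial_iU,\partial_kU\rangle$. Averaging (2.2) over an orthonormal basis gives
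$$|\nabla U|^2=\operatorname{tr}S\le ds_0\quad\text{in }H.\tag{2.5}$$
The superscripts $+$ and $-$ denote nontangential limits from $\Omega$ and from $H$, and $P=\mathrm{Id}-\kappa\,n\otimes n$.

LEMMA 2.3. *The nontangential maximal function of $\nabla U$ belongs to $L^2_{\rm loc}(\Gamma)$. At almost every point of $\Gamma$, the limits $\nabla U^\pm$ exist and satisfy*
$$\nabla U^+=P\nabla U^-,\qquad\operatorname{tr}(P^{-1}S^+)=1,\tag{2.6}$$
*and there is $s\in[0,s_0]$ such that*
$$S^-n=sn,\quad\operatorname{tr}S^-=1+\kappa s,\qquad S^+n=r^2sn,\quad\operatorname{tr}S^+=1-\kappa rs.\tag{2.7}$$

*Proof.* The state equation reads $\Delta U=\kappa\operatorname{div}(\chi_H\nabla U)$. By (2.5), $\nabla U$ is bounded and divergence free in $H$, so the right-hand side is a measure on $\Gamma$ with bounded density. Locally, $U$ is therefore a harmonic function plus a single layer potential with bounded density.

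For an $L^2$ density on a Lipschitz surface, the gradient of the single layer potential has its nontangential maximal function in $L^2$. It also has nontangential limits almost everywhere, whose jump is the density times the normal [24]. These facts extend to $L^2(\mu)$-valued densities by expansion in an orthonormal basis. By the Gauss–Green formula our density is $-\kappa\,\partial_nU^-$, whence $\nabla U^+=P\nabla U^-$.

We deduce that $S^+=PS^-P$. Since $P^{-1}=\mathrm{Id}+\frac\kappa rn\otimes n$, it follows that
$$\operatorname{tr}S^++\frac\kappa rS^+n\cdot n=\operatorname{tr}(P^{-1}S^+)=\operatorname{tr}(PS^-)=\operatorname{tr}S^--\kappa S^-n\cdot n.$$
By (2.2) and (2.3), this common value is $1$. Comparing with (2.2) for the other directions, we see that $n$ minimizes $e\mapsto S^-e\cdot e$ on the unit sphere. So $n$ is an eigenvector for the least eigenvalue $s$ of $S^-$, and $1=\operatorname{tr}S^--\kappa s\ge(d-\kappa)s$. The formulas for $S^+$ follow from $S^+=PS^-P$. ∎

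We shall use the following theorem of Dahlberg [6]. In a bounded Lipschitz domain, a harmonic function whose nontangential maximal function is in $L^2$ is the Poisson integral of its boundary values. Let $O\subset\subset D$ be a Lipschitz domain that does not meet $\Gamma$, and suppose that each component of $\partial O$ either lies in $\Gamma$ or avoids it. Applying the theorem to the scalar components of $\nabla U$ gives
$$\sup_O|\nabla U|\le\operatorname*{ess\,sup}_{\partial O}|\nabla U|.\tag{2.8}$$
By (2.7), $\nabla U$ is thus bounded inside every closed interface, and also in an outer collar of it.

## 3. A class of optimal designs.

We call a measurable set $\Omega\subset D$ an *E-design* if there is $v\in H^1_{\rm loc}(D,\mathbb R^d)$ such that
$$Dv=Dv^T\ \text{ and }\ \operatorname{div}v=\chi_\Omega\ \text{ in }D,\qquad Dv=0\ \text{ a.e. in }D\setminus\Omega.\tag{3.1}$$
We say that it has *finite energy* if $Dv\in L^2(D)$. Locally, $v=\nabla w$, where $\Delta w=\chi_\Omega$ and $w$ is affine in each hole. Neither the loads nor $r$ appear in (3.1). The periodic E-inclusions of [18, Theorem 3], restricted to $D$, provide examples with many holes.

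The next result is a form of the translation bound [23, 14]. We give a proof that covers measurable sets in all dimensions.

PROPOSITION 3.1. *Let $\Omega$ be an E-design of finite energy with $|D\setminus\Omega|>0$. The functions $u_i=x_i-\kappa v_i$ are, up to constants, the states of $d$ linearly independent loads $F_1,\dots,F_d$. For every measurable $\Omega'\subset D$,*
$$\sum_iC(\Omega',F_i)-\sum_iC(\Omega,F_i)\ge\kappa(d-\kappa)\big(|\Omega|-|\Omega'|\big).\tag{3.2}$$
*In particular, $\Omega$ is a global minimizer of $(\mathscr P)$ for these loads and the bounds $C(\Omega,F_i)$.*

*Proof.* The matrix $\sigma=\alpha_\Omega Du$ equals $r\,\mathrm{Id}+\kappa(\operatorname{div}v\,\mathrm{Id}-Dv)$. Its rows are divergence free because $Dv$ is symmetric, and their normal traces define the $F_i$. These loads are independent since $Du=\mathrm{Id}$ in $D\setminus\Omega$.

Let $\sigma'=\sigma+\vartheta$ be the flux matrix of $\Omega'$ for the same loads. Extended by zero, $\vartheta$ has divergence free rows in $\mathbb R^d$. Its Fourier transform therefore satisfies $\hat\vartheta(\xi)\xi=0$, so that $|\operatorname{tr}\hat\vartheta|^2\le(d-1)|\hat\vartheta|^2$. With
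$$Q(X)=|X|^2-\frac{(\operatorname{tr}X)^2}{d-1},$$
this gives $\int Q(\vartheta)\ge0$. Moreover,
$$\sigma-\frac{\operatorname{tr}\sigma}{d-1}\mathrm{Id}=-\frac r{d-1}\mathrm{Id}-\kappa Dv$$
is the gradient of an $H^1$ field, hence is orthogonal to $\vartheta$. Consequently $\int Q(\sigma')\ge\int Q(\sigma)$. Testing $\vartheta$ against the field $x$ also gives $\int\operatorname{tr}\sigma'=\int\operatorname{tr}\sigma$.

Set $A_{\Omega'}=\frac1{d-1}+\frac\kappa{rd}\chi_{D\setminus\Omega'}$ and $c=\frac{d-\kappa}{d-1}$. Since $|X|^2\ge(\operatorname{tr}X)^2/d$, we have
$$\frac{|\sigma'|^2}{\alpha_{\Omega'}}\ge Q(\sigma')+A_{\Omega'}(\operatorname{tr}\sigma')^2\ge Q(\sigma')+2c\operatorname{tr}\sigma'-\frac{c^2}{A_{\Omega'}}.$$
Both inequalities are equalities for $(\Omega,\sigma)$, because $\sigma=r\,\mathrm{Id}$ outside $\Omega$ and $A_\Omega\operatorname{tr}\sigma=c$. The function $c^2/A_{\Omega'}$ equals $c(d-\kappa)$ in $\Omega'$ and $cdr$ elsewhere. The difference of these values is $\kappa(d-\kappa)$. Integrating and subtracting yields (3.2). ∎

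## 4. Closed interfaces in the plane.

### 4.1. The Hopf differential.

We identify $\mathbb R^2$ with $\mathbb C$ and denote by $\tau$ the unit tangent to a curve. Given a locally optimal Lipschitz design and its multiplier, we set
$$\Phi=\frac{\alpha_\Omega}\kappa(S_{11}-S_{22}-2iS_{12})=\alpha_\Omega\int_I\big(\partial_1u(\eta)-i\partial_2u(\eta)\big)^2d\mu(\eta).$$
This function is holomorphic in $D\setminus\Gamma$. On $\Gamma$, the imaginary part of $\Phi^\pm\tau^2$ is a multiple of $S^\pm n\cdot\tau$, which vanishes by (2.7). The real part is $\frac{\alpha_\Omega}\kappa(\operatorname{tr}S^\pm-2S^\pm n\cdot n)$. Since $s_0=1/(1+r)$, we obtain almost everywhere on $\Gamma$
$$\Phi^-\tau^2=p,\qquad\Phi^+\tau^2=1+p,\qquad\text{where }\ p=\frac r\kappa\big(1-(1+r)s\big)\ge0.\tag{4.1}$$

### 4.2. Preliminary lemmas.

We write $\mathbb H^p$ for the Hardy spaces of the unit disk, for which we refer to [7]. The first lemma is a known local form of the theorem of Neuwirth and Newman [21].

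LEMMA 4.1. *Let $\Psi$ be holomorphic in an annulus $\{\rho_0<|\zeta|<1\}$ in which $|\Psi|^{1/2}$ has a harmonic majorant. If $\Psi\ge0$ almost everywhere on the unit circle, then $\Psi$ extends holomorphically across the circle, with $\Psi(1/\bar\zeta)=\overline{\Psi(\zeta)}$.*

*Proof.* Mapping an annular sector conformally onto the disk, we are reduced to a function $\Psi\in\mathbb H^{1/2}$, $\Psi\not\equiv0$, which is nonnegative on an arc. Write $\Psi=Bh^2$, where $B$ is a Blaschke product and $h\in\mathbb H^1$. On the arc we have $Bh^2=|h|^2$, hence $Bh=\bar h$. The $\mathbb H^1$ functions $h+Bh$ and $i(h-Bh)$ are real on the arc, so they extend by reflection. The same is then true of $\Psi=h\cdot Bh$. ∎

LEMMA 4.2. *Let $\omega$ be a Lipschitz Jordan domain. Let $O$ be obtained from $\omega$ by removing $N\ge0$ disjoint closed Lipschitz Jordan domains $K_1,\dots,K_N\subset\omega$. Let $\Phi$ be bounded and holomorphic in $O$, with $\Phi\tau^2\ge0$ almost everywhere on $\partial\omega$.*

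(i) *If $N=0$, then $\Phi=0$.*

(ii) *It is impossible that $|\Phi|\ge1$ almost everywhere on $\partial\omega$ and $|\Phi|\le1$ almost everywhere on each $\partial K_k$.*

*Proof.* Let $f$ map the unit disk conformally onto $\omega$. As $\partial\omega$ is rectifiable, $f'\in\mathbb H^1$, boundary null sets correspond under $f$, and $\tau\circ f=i\zeta f'/|f'|$ almost everywhere [22]. The function
$$\Psi(\zeta)=-\zeta^2f'(\zeta)^2\,\Phi(f(\zeta))$$
has boundary values $|f'|^2(\Phi\tau^2)\circ f\ge0$, and $|\Psi|^{1/2}$ is bounded by a multiple of $|f'|$. Lemma 4.1 therefore applies.

If $N=0$, then $\Psi$ extends to a bounded entire function that vanishes at $0$. This proves (i).

Suppose now that both inequalities in (ii) hold. Let $m_\Phi(\rho)$ and $m_\Psi(\rho)$ be the means of $\log|\Phi\circ f|$ and $\log|\Psi|$ on the circle $|\zeta|=\rho$. Near $\rho=1$, the function $m_\Psi$ is convex in $\log\rho$, and it is even in $\log\rho$ by reflection. Hence $m_\Psi(\rho)\ge m_\Psi(1)$. The mean of $\log|f'|$ equals $\log|f'(0)|$ on each circle of radius $\rho<1$, and it is at least this value on the unit circle. For $\rho<1$ close to $1$, we deduce that
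$$m_\Phi(\rho)\ge m_\Phi(1)-2\log\rho>m_\Phi(1).\tag{4.2}$$

On the other hand, let $E$ be the outer function in the disk with $|E|=|\Phi\circ f|$ on the unit circle. Then $|E|\ge1$ in the disk. The bounded holomorphic function $\Phi/(E\circ f^{-1})$ has modulus at most $1$ almost everywhere on $\partial O$, hence in $O$. It follows that $m_\Phi(\rho)\le\log|E(0)|=m_\Phi(1)$, which contradicts (4.2). ∎

### 4.3. Rigidity.

The *Schwarz function* of an analytic curve is the function $\Sigma$, holomorphic near the curve, that equals $\bar z$ on it.

THEOREM 4.3 (closed interfaces in the plane). *Let $d=2$, let $\Omega$ be a locally optimal Lipschitz design, and let $\partial\omega$ be a closed interface. Then:*

(i) *$\omega$ is a hole, and $\Phi=0$ in $\omega$;*

(ii) *$\partial\omega$ is a regular analytic curve, and the derivative of its Schwarz function extends holomorphically, as $\Phi$, to the whole adjacent component of $\Omega$.*

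*In particular, if $D$ is simply connected, no component of $\Omega$ is compactly contained in $D$.*

*Proof.* We prove (i) by induction on the number $N$ of components of $\Gamma$ contained in $\omega$. Each of them is a closed interface that encloses fewer components. By the induction hypothesis, it bounds a hole in which $\Phi=0$. By (4.1), we have $p=0$ and $|\Phi^+|=1$ on it.

Let $O$ be $\omega$ minus the closures of these $N$ holes. This set is connected and does not meet $\Gamma$, and $\Phi$ is bounded in it by (2.8). If $O\subset\Omega$, then $\Phi\tau^2\ge1$ on $\partial\omega$, which contradicts Lemma 4.2(ii). Hence $O\subset H$. Since holes are bordered by $\Omega$, this forces $N=0$. Lemma 4.2(i) now gives $\Phi=0$ in $\omega$.

To prove (ii), note that (4.1) now reads $\Phi^+\tau^2=1$, that is,
$$\Phi^+dz=d\bar z\quad\text{along }\partial\omega.\tag{4.3}$$
In an outer collar of $\partial\omega$, the function $\Phi$ is bounded, and its period vanishes by (4.3). It therefore has a primitive $\Sigma$, continuous up to $\partial\omega$ and equal to $\bar z$ there.

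Let $g$ map $\{|\zeta|>1\}$ conformally onto the exterior of $\omega$. The function $\overline{\Sigma(g(1/\bar\zeta))}$ is holomorphic just inside the unit circle and agrees with $g$ on it. So $g$ extends holomorphically across the circle. A zero of $g'$ on the circle would give the exterior of $\omega$ an angle of at least $2\pi$, which is impossible for a Lipschitz domain. This proves (ii).

Finally, suppose that $D$ is simply connected and that a component of $\Omega$ is compactly contained in $D$. Its outer boundary is then a closed interface, which contradicts (i). ∎

THEOREM 4.4 (characterization of perforated designs). *Let $D\subset\mathbb R^2$ be simply connected, and let $\Omega$ be a Lipschitz design with $H\subset\subset D$. If $\Omega$ is locally optimal, then it is an E-design.*

*When $\partial D$ is smooth and $\theta\in(0,1)$, the following assertions are equivalent:*

(a) *$\Omega$ is locally optimal for some data $(I,F,M)$ with $F$ continuous into $\mathcal C^{0,\theta}(\partial D)$;*

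(b) *$\Omega$ is an E-design, with $Dv$ of class $\mathcal C^{0,\theta}$ near $\partial D$, up to the boundary;*

(c) *$\Omega$ is a global minimizer for two loads in $\mathcal C^{0,\theta}(\partial D)$ and suitable positive bounds.*

*Proof.* Let $\Omega$ be locally optimal. The set $\Gamma$ is compact, and all its components are closed interfaces. By Theorem 4.3, $H$ is a finite union of holes $\omega_k$, and $\Omega$ is connected. By (4.3), all the periods of $\Phi$ in $\Omega$ vanish. So $\Phi$ has a primitive $\Sigma$ in $\Omega$, with $\Sigma=\bar z+c_k$ on $\partial\omega_k$. Set
$$v=\tfrac12\big(z-\overline\Sigma\big)\ \text{ in }\Omega,\qquad v=-\tfrac12\bar c_k\ \text{ in }\overline{\omega_k}.$$
This field is continuous and locally Lipschitz in $D$. We have
$$\operatorname{div}v+i(\partial_1v_2-\partial_2v_1)=2\partial_zv=\chi_\Omega,\qquad2\partial_{\bar z}v=-\overline\Phi\,\chi_\Omega,$$
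which proves (3.1).

Under (a), the Schauder estimates bound $\nabla u(\eta)$ in $\mathcal C^{0,\theta}$ near $\partial D$, uniformly in $\eta$. Then $\Phi$ and $Dv$ have the same regularity, which gives (b). Proposition 3.1 shows that (b) implies (c), and (c) clearly implies (a). ∎

*Remark* 1. A hole requires at least two independent loads, since $S^-$ is a nonzero multiple of the identity on its boundary.

*Remark* 2. Section 2 uses only interior perturbations. Theorem 4.3 and the first assertion of Theorem 4.4 therefore remain true if the state vanishes on a part of $\partial D$, as in [3].

## 5. Closed interfaces in higher dimensions.

In this section $d\ge3$, and $\Omega$ is a locally optimal Lipschitz design with multiplier $\mu$.

### 5.1. Star-shaped interfaces.

LEMMA 5.1. *If a closed interface bounds a star-shaped domain $\omega$, then $\omega$ is a hole. In $\omega$, the function $U$ is affine and $S=s_0\mathrm{Id}$.*

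*Proof.* Consider the tensor
$$T=\alpha_\Omega(\operatorname{tr}S\,\mathrm{Id}-2S)+\kappa\chi_H\mathrm{Id}.$$
It is bounded in $\omega$, and it is divergence free off $\Gamma$ because $U$ is harmonic there. By (2.7),
$$T^+n=T^-n=\big(1-r(1+r)s\big)n\quad\text{a.e. on }\Gamma.$$
Since $s\le s_0$, the scalar factor is at least
$$p_0=1-r(1+r)s_0=\frac{d-1-r^2}{d-1+r}.$$

Let $\omega$ be star-shaped with respect to $x_0$, with outward normal $\nu$, so that $(x-x_0)\cdot\nu\ge0$. We apply the Gauss–Green formula to $T(x-x_0)$ in each component of $\omega\setminus\Gamma$. The interior boundary terms cancel, and we obtain
$$\int_\omega\operatorname{tr}T\ge p_0\int_{\partial\omega}(x-x_0)\cdot\nu=dp_0|\omega|.\tag{5.1}$$

In $H$, the bound (2.5) gives
$$\operatorname{tr}T=r(d-2)\operatorname{tr}S+d\kappa\le d\big(r(d-2)s_0+\kappa\big)=dp_0.$$
In $\omega\cap\Omega$ we have $\operatorname{tr}S\le1$ by (2.7) and (2.8). Hence, in that set,
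$$\operatorname{tr}T=(d-2)\operatorname{tr}S\le d-2<dp_0,$$
where the last inequality is equivalent to $dr^2+(d-2)r<2(d-1)$.

Comparing with (5.1), we find that $\omega\cap\Omega=\emptyset$ and, as $d\ge3$, that $\operatorname{tr}S=ds_0$ in $\omega$. Since $\Delta\operatorname{tr}S=2|D^2U|^2$, the function $U$ is affine in $\omega$. Finally, (2.2) gives $Se\cdot e\ge(ds_0-1)/\kappa=s_0$ for every unit vector $e$. Thus $S=s_0\mathrm{Id}$. ∎

### 5.2. Continuation across the interfaces.

LEMMA 5.2. *Suppose that $U$ is affine with $S=s_0\mathrm{Id}$ in one component $H_0$ of $H$. Then there are orthonormal functions $\ell_1,\dots,\ell_d\in L^2(\mu)$ and a solution $v\in H^1(D,\mathbb R^d)$ of* (3.1) *such that, up to a constant,*
$$U=\sqrt{s_0}\sum_i(x_i-\kappa v_i)\,\ell_i\quad\text{in }D.\tag{5.2}$$
*Moreover, $Dv^+=n\otimes n$ almost everywhere on $\Gamma$.*

*Proof.* Let $\ell_i$ be the constant value of $\partial_iU/\sqrt{s_0}$ in $H_0$. Set
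$$u_i=\frac{\langle U,\ell_i\rangle}{\sqrt{s_0}},\qquad W=U-\sqrt{s_0}\sum_iu_i\ell_i,\qquad v=\frac{x-u}\kappa.$$
Below, $B\subset\subset D$ is a small cylinder which $\Gamma$ cuts, as a graph, into two connected parts.

The function $W$ solves the state equation and is constant in $H_0$. If it is constant on one side of $\Gamma$ in $B$, then $\alpha_\Omega\nabla W$ is a constant multiple of $\nabla W$ in $B$. So $W$ is harmonic, hence constant, in $B$. As $D$ is connected, $W$ is constant in $D$. This proves (5.2) and gives $S=s_0Du^TDu$.

Call a component of $D\setminus\Gamma$ *good* if (3.1) holds in it. The component $H_0$ is good. Since $D$ is connected, it suffices to show that this property passes across $\Gamma$ in both directions.

Suppose that $B\cap H$ lies in a good component. In $B$ we then have $\Delta u=\kappa\operatorname{div}(\chi_HDu)=\kappa\nabla\chi_H$, that is, $\Delta v=\nabla\chi_\Omega$. Therefore $\operatorname{div}v-\chi_\Omega$ and $Dv-Dv^T$ are harmonic in $B$. They vanish in $B\cap H$, hence in $B$. By analyticity they vanish in the adjacent component of $\Omega$, which is thus good.

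Suppose that $B\cap\Omega$ lies in a good component. At almost every point of $B\cap\Gamma$, the matrix $N=Du^+$ is symmetric, and $\operatorname{tr}N=d-\kappa=\operatorname{tr}P$. By (2.6), we also have $\operatorname{tr}(P^{-1}N^2)=1/s_0=d-\kappa$. Consequently
$$\operatorname{tr}\big(P^{-1}(N-P)^2\big)=\operatorname{tr}(P^{-1}N^2)-2\operatorname{tr}N+\operatorname{tr}P=0.$$
As $P$ is positive definite, $N=P$, which means that $Dv^+=n\otimes n$. Then $Du^-=NP^{-1}=\mathrm{Id}$, so $Dv^-=0$.

By the Gauss–Green formula, the rows of the bounded field $\chi_HDv$ are divergence free and curl free in $B$. They are therefore harmonic, and they vanish in $B\cap\Omega$. Hence $Dv=0$ in $B\cap H$, and the adjacent component of $H$ is good. ∎

### 5.3. Rigidity.

THEOREM 5.3 (one star-shaped hole). *Let $d\ge3$, and let $\Omega$ be a locally optimal Lipschitz design. Suppose that one closed interface bounds a star-shaped domain. Then this domain is a hole, and:*

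(i) *$\Omega$ is an E-design of finite energy, and none of its components is compactly contained in $D$;*

(ii) *the loads $F(\eta)$, $\eta\in\operatorname{supp}\mu$, span a space of dimension exactly $d$;*

(iii) *$\Omega$ is a global minimizer of $(\mathscr P)$ for the same data.*

*Proof.* Lemmas 5.1 and 5.2 show that the domain is a hole and that $\Omega$ is an E-design of finite energy. Suppose that a component $O$ of $\Omega$ is compactly contained in $D$. The field $v$ is constant on each component of $\partial O$, so $|O|=\int_O\operatorname{div}v=0$, which is absurd. This proves (i).

Let $F_1,\dots,F_d$ be the loads of Proposition 3.1. By (5.2),
$$F(\eta)=\sqrt{s_0/\kappa}\,\sum_i\ell_i(\eta)F_i\quad\text{for }\mu\text{-almost every }\eta.$$
Since $F$ is continuous and the $\ell_i$ are orthonormal, (ii) follows.

The compliance is quadratic in the load. Hence, for every measurable $\Omega'$,
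$$\int_IC(\Omega',F(\eta))\,d\mu(\eta)=\frac{s_0}\kappa\sum_iC(\Omega',F_i).$$
If $\Omega'$ is feasible, the left-hand side is at most $\int M\,d\mu$, and equality holds for $\Omega'=\Omega$. By (3.2), $|\Omega'|\ge|\Omega|$. ∎

Together with Proposition 3.1, this settles the question for Lipschitz designs with a star-shaped hole in dimension $d\ge3$. Such a design is locally optimal for some data if and only if it is an E-design of finite energy.

## 6. First example.

Let $\omega=\{\sum x_i^2/a_i^2<1\}$ be an ellipsoid compactly contained in $D$, with $d\ge2$. Outside $\omega$, define $\lambda(x)\ge0$ by $\sum x_i^2/(a_i^2+\lambda)=1$, and set
$$\phi(\lambda)=\prod_k\frac{a_k}{\sqrt{a_k^2+\lambda}},\qquad A_i(\lambda)=\frac12\int_0^\lambda\frac{\phi(t)}{a_i^2+t}\,dt.$$
Let $v^\omega_i=x_iA_i(\lambda)$ outside $\omega$, and let $v^\omega=0$ in $\omega$. These are the classical formulas for the potential of an ellipsoid. Differentiation gives, outside $\omega$,
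$$Dv^\omega=\operatorname{diag}(A_i)+\phi\,\nu\otimes\nu,\qquad\operatorname{tr}Dv^\omega=1,$$
where $\nu=\nabla\lambda/|\nabla\lambda|$. Thus $D\setminus\overline\omega$ is an E-design of finite energy, and it is a global minimizer for $d$ suitable loads. Note that $Dv^\omega$ is positive definite outside $\overline\omega$.

COROLLARY 6.1. *If a closed interface of a locally optimal Lipschitz design is an ellipsoid $\partial\omega$, then $H=\omega$.*

*Proof.* By Theorems 4.3 and 5.3, $\omega$ is a hole. Let $\Omega_0$ be the adjacent component of $\Omega$. Suppose that $D\cap\partial\Omega_0$ contains a component $\Gamma_1$ of $\Gamma$ other than $\partial\omega$.

If $d\ge3$, then $v-v^\omega$ is harmonic in $\Omega_0\cup\overline\omega$ and constant in $\omega$. Hence $Dv=Dv^\omega$ in $\Omega_0$. By Lemma 5.2, $Dv^\omega$ has rank one almost everywhere on $\Gamma_1$, which is a contradiction.

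If $d=2$, the functions $\Phi$ and $-2\overline{\partial_{\bar z}v^\omega}$ are holomorphic in $\Omega_0$. Both equal $\bar\tau^2$ on $\partial\omega$, so they coincide. Thus $|\Phi|$ is the difference of the eigenvalues of $Dv^\omega$. These are positive with sum $1$, so $|\Phi^+|<1$ on $\Gamma_1$. This contradicts (4.1).

Therefore $\Omega_0\cup\overline\omega$ is open and closed in $D$, and so it equals $D$. ∎

*Remark* 3. The Lipschitz assumption cannot be dropped from the corollary. The coated sphere assemblage of [13] is an E-design of finite energy with infinitely many round holes.

## 7. Second example.

In our notation, the conditions obtained in [3, (5.10)–(5.12)] from boundary displacements and circular inclusions read, for $d=2$,
$$\operatorname{tr}S^--\kappa S^-n\cdot n=1\ \text{ on }\Gamma,\qquad g_T\ge1\ \text{ in }\Omega,\qquad g_T\le1\ \text{ in }H,\tag{7.1}$$
where $g_T=2\alpha_\Omega\operatorname{tr}S/(1+r)$. We show that they can hold, with strict inequalities, at a design that is not locally optimal.

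Let $H$ be the unit disk, with $H\subset\subset D$. For a polynomial $R$, the function
$$u=\operatorname{Re}R(z)\ \text{ in }H,\qquad u=\operatorname{Re}\Big(\frac{1+r}2R(z)+\frac\kappa2R(1/\bar z)\Big)\ \text{ in }\Omega$$
is a state, up to a constant. We take the three loads given by
$$R_1'=c\sqrt\varepsilon,\qquad R_2'=c(a+bz^2),\qquad R_3'=iR_2',$$
where $c^2=2/(1+r)$ and $a,b$ are real. We choose the three compliances of $\Omega$ as bounds, and we let $\mu$ give mass $1/\kappa$ to each load. With $k=\kappa/(1+r)$, we find on the unit circle
$$\operatorname{tr}S^--\kappa S^-n\cdot n=\varepsilon+2(a^2+b^2)+(4ab-k\varepsilon)\operatorname{Re}z^2.$$
For small $\varepsilon>0$, we can solve $4ab=k\varepsilon$ and $\varepsilon+2(a^2+b^2)=1$ with $(a,b)$ close to $(1/\sqrt2,0)$. At $\varepsilon=0$, we have $g_T=1-k^2$ in $H$ and $g_T=1+k^2|z|^{-4}$ in $\Omega$. Hence (7.1) holds, with strict inequalities, for small $\varepsilon>0$.

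Suppose that $\Omega$ is locally optimal, and let $(\mu_1,\mu_2,\mu_3)$ be a multiplier given by Proposition 2.2. Theorem 4.3 yields
$$\mu_1R_1'^2+(\mu_2-\mu_3)R_2'^2=0\quad\text{in }H.$$
Since $b\ne0$, this forces $\mu_1=0$ and $\mu_2=\mu_3$. Then $S=\kappa\mu_2|R_2'|^2\mathrm{Id}$ in $H$, and (2.7) requires $|R_2'|$ to be constant on the circle. This is false because $ab\ne0$.

## 8. Third example.

The assumption $M>0$ serves as a constraint qualification. Without it, any arrangement of holes with connected complement can be optimal. The argument is the monotonicity method of impedance tomography [12].

Let $\Omega$ be any Lipschitz design such that $H\subset\subset D$ and $\mathbb R^d\setminus\overline H$ is connected. Let $(f_m)$ be dense in the unit sphere of $\mathcal U$. We take
$$I=\{0\}\cup\{1/m:\ m\ge1\},\qquad F(0)=0,\qquad F(1/m)=f_m/m,$$
and $M(\eta)=C(\Omega,F(\eta))$. These data satisfy all our assumptions, except that $M(0)=0$.

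If $\Omega'$ is feasible, then $C(\Omega',f)\le C(\Omega,f)$ for every $f\in\mathcal U$. Let $u$ be the state of $\Omega$ for $f$. The Dirichlet principle gives
$$C(\Omega',f)\ge C(\Omega,f)+\int_D(\alpha_\Omega-\alpha_{\Omega'})|\nabla u|^2,$$
and therefore
$$\int_{\Omega\setminus\Omega'}|\nabla u|^2\le\int_H|\nabla u|^2.\tag{8.1}$$

Let $B\subset\Omega$ be a closed ball. The complement of $\overline H\cup B$ is connected. By Runge's theorem, there are harmonic polynomials $h_m$ with $\nabla h_m\to0$ uniformly on $\overline H$ and $\nabla h_m\to e_1$ uniformly on $B$. The states $u_m$ of $\Omega$ for the loads $\partial_\nu h_m$ satisfy
$$\|\nabla(u_m-h_m)\|_{L^2(D)}\le\frac\kappa r\|\nabla h_m\|_{L^2(H)}\to0.$$
Passing to the limit in (8.1), we obtain $|B\setminus\Omega'|=0$. Hence $\Omega\subset\Omega'$ up to a null set, and $\Omega$ is the unique global minimizer.

In particular, a square hole in the plane, or a pair of round holes, is optimal for such data. By Theorem 4.3 and Corollary 6.1, neither is even locally optimal for any data with $M>0$.
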